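# SWOPS: Sweeping Volatility-controlled Policy Search and its Optimal Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STOPS algorithm of Xu, Lyu, Pan, Jiang and Liu maximizes the mean-volatility objective with two-layer neural networks. Its global rate $O(K^{-1/2})$ requires an assumption on the convergence of its own iterates, and its bound contains an error that does not vanish. We remove both restrictions and obtain optimal rates. Our first algorithm sweeps the auxiliary variable across its range, with one policy update per value. It converges globally at rate $\tilde O(K^{-2})$ when the initial policy covers one optimal policy. No method based on $K$ exact policy evaluations is faster, up to logarithms. Our second algorithm performs the sweep within one run of natural policy gradient. Under uniform coverage it finds an $\epsilon$-optimal policy from $O(\epsilon^{-4})$ episodes, which is minimax optimal among dimension-free bounds.

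## 1 Introduction

The mean-volatility objective $J_\lambda$ penalizes the variance of the per-step reward [2]. It becomes an ordinary reinforcement learning objective once an auxiliary variable $y$ is fixed [3, 4, 5]. STOPS [1] alternates between setting $y$ to the current mean reward and taking one neural natural policy gradient (NPG) or proximal policy optimization (PPO) step. Its main theorems bound the global optimality gap by $O(K^{-1/2})$ plus approximation errors.

Those theorems assume that the risk-neutral returns satisfy $J(\pi^*)-J(\pi_k)\le c_3/\sqrt k$. This assumption is what excludes local optima, and it fails already with one state (Section 3). The approximation errors also include a term $O(\Upsilon)$, where $\Upsilon$ is the radius of the parameter space. More data and wider networks do not reduce this term.

We replace the update of $y$ by a deterministic sweep and call the method SWOPS. The table gives the cost of an $\epsilon$-optimal policy. Both of our algorithms use the action-value class of [1], and neither needs its conditions on gradient variance or on regularity of the state distribution.

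| | Iterations | Episodes | Conditions |
|---|---|---|---|
| STOPS, ignoring $O(\Upsilon)$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-6})$ | all iterates cover $\pi^*$; assumed convergence |
| Theorem 1 | $\tilde O(\epsilon^{-1/2})$ | $\tilde O(\epsilon^{-9/2})$ | $\pi_0$ covers $\pi^*$ |
| Theorem 2 | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ | $\pi_0$ covers all policies |
| Theorems 3 and 4 | $\tilde\Omega(\epsilon^{-1/2})$ | $\Omega(\epsilon^{-4})$ | even if $\pi_0$ covers all policies |

**Related work.** The methods of [2, 4, 5, 6] have local guarantees. Zhong et al. [7] state a global $O(K^{-1/2})$ rate for a variance-constrained problem, and [1] disputes a step in a version of that proof. Xia and Ma [8] find the exact global optimum in a known, finite, average-reward model. The bound in their arXiv version is $2|\mathcal A|^{|\mathcal S|}+1$ calls to an MDP solver, and they leave the discounted and learning settings open.

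Searching a grid of values of $y$ is an old idea [9, 10]. With exact action values, running policy iteration separately at $O(\epsilon^{-1/2})$ grid points gives the same exponent as Theorem 1. Theorem 1 obtains it in a single loop, with learned neural critics and coverage of $\pi^*$ alone, and Theorem 3 shows that it is optimal.

Standard risk-neutral solvers combined with a grid give weaker results. Under coverage of $\pi^*$ alone, the schemes compared by Scherrer [11] need either $\epsilon^{-2}$ iterations or non-stationary policies, whose action values need not lie in our class. Neural mirror descent [12] converges linearly under further coverage conditions and uses $\tilde O(\epsilon^{-4})$ samples per MDP, hence $\tilde O(\epsilon^{-9/2})$ for the grid. Theorem 2 removes the cost of the grid. We credit other borrowed ideas where they are used.

## 2 Notation Systems

- The MDP has a Borel state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, kernel $\mathcal P$, initial law $\mu_0$ and discount $\gamma\in(0,1)$. Rewards are normalized so that $r(s,a)\in[0,1]$.
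- $\lambda\ge0$ is the penalty factor, $B=1+\lambda$ and $H=(1-\gamma)^{-1}$. The letters $C,c$ denote positive absolute constants.
- $\nu_\pi$ and $\sigma_\pi$ are the normalized discounted state and state-action occupancy measures. $\nu_{\pi,s}$ is the state occupancy measure from the initial state $s$.
- $\pi_0$ is the uniform policy, $\nu_0=\nu_{\pi_0}$ and $\rho=\sigma_{\pi_0}$. The norms $\|\cdot\|_{\nu_0}$ and $\|\cdot\|_\rho$ are $L^2$ norms.
- $y_\pi=\mathbb E_{\sigma_\pi}[r]$ and $J_\lambda(\pi)=y_\pi-\lambda\mathbb E_{\sigma_\pi}[(r-y_\pi)^2]$.
- The augmented reward is $\tilde r_y=r-\lambda r^2+2\lambda yr$, with value functions $\tilde V_{\pi,y}$ and $\tilde Q_{\pi,y}$. For $y\in[0,1]$ we have $|\tilde r_y|\le B$, and $\tilde r_y$ ranges over an interval of length at most $B$.
- The transformed objective satisfies the identity [3]
$$J^y_\lambda(\pi):=\mathbb E_{\sigma_\pi}[\tilde r_y]-\lambda y^2=J_\lambda(\pi)-\lambda(y-y_\pi)^2.\tag{1}$$
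- $J^*$ is the supremum of $J_\lambda$ over all history-dependent policies. It is attained by a stationary policy $\pi^*$, because $\sup_\pi J^y_\lambda(\pi)$ is continuous in $y\in[0,1]$ and each augmented MDP has a stationary optimal policy. We write $y^*=y_{\pi^*}$ and $\nu^*=\nu_{\pi^*}$.
- Each pair $(s,a)$ has an embedding $x=x(s,a)\in\mathbb R^d$ with $\|x\|_2\le1$. For independent $\theta_v\sim\mathcal N(0,I_d/d)$ and $b_v\sim\mathrm{Unif}\{\pm1\}$, the centered network of width $m$ and its feature map are
$$f_\omega(x)=\frac1{\sqrt m}\sum_{v=1}^m b_v\Big[\big((\theta_v+\omega_v)^\top x\big)_+-(\theta_v^\top x)_+\Big],$$
$$\phi_\omega(x)=\frac1{\sqrt m}\Big(b_v\mathbb 1\{(\theta_v+\omega_v)^\top x>0\}\,x\Big)_{v\le m}.$$
Note that $\|\phi_\omega(x)\|_2\le1$.
- $\mathcal D=\{\omega:\|\omega\|_2\le\Upsilon\}$ with $\Upsilon\ge1$, and $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$.

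## 3 Algorithm Details

We first explain why the update of $y$ has to change. With exact action values, both versions of STOPS take the form
$$y_k=y_{\pi_k},\qquad \pi_{k+1}\propto\pi_k\exp(\eta_k\tilde Q_{\pi_k,y_k}).\tag{2}$$
Take one state, three actions with rewards $0,0,1$, and $\lambda=4$. Let $p$ be the probability of the third action. Its augmented action value minus that of either other action is $8p-3$. Starting from $\pi_0$, the iterates therefore keep $p\le1/3$ for all positive step sizes. Hence $J_\lambda(\pi_k)=p-4p(1-p)\le0$ forever, while $J^*=1$.

**Sampling.** To draw from $\nu_{\pi,s}$, run $\pi$ from $s$ for $\tau$ steps, where $\Pr(\tau=t)=(1-\gamma)\gamma^t$. A *return* of $\pi$ at $(s,a)$ for a reward $g$ is $G=Hg(s_\tau,a_\tau)$, computed on a trajectory that starts at $(s,a)$ and then follows $\pi$. It is an unbiased estimate of the action value. Each sample below uses one episode from $\mu_0$, of expected length at most $3H$.

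**Selection.** $\mathrm{Select}(\Pi,n)$ draws $n$ samples from $\sigma_\pi$ for each $\pi\in\Pi$. It returns the policy with the largest empirical value of $J_\lambda$.

**Algorithm 1: SWOPS with greedy updates.** Set $\alpha=\Upsilon/(HB\sqrt T)$. For $k=0,\dots,K-1$:

1. Set $y_k=k/K$. Draw a fresh initialization $(\theta,b)$ and set $\omega^0=0$.
2. **Q-value update.** For $t=0,\dots,T-1$:
   - Let $\hat\pi^t$ be greedy for $f_{\omega^t}$, with fixed tie-breaking.
   - Draw $s\sim\nu_0$, then $s_t\sim\nu_{\hat\pi^t,s}$, then a uniform $a_t$. Put $x_t=x(s_t,a_t)$.
   - Draw a return $G_t$ of $\pi_k$ at $(s_t,a_t)$ for the reward $\tilde r_{y_k}$.
   - Set $\omega^{t+1}=\Pi_{\mathcal D}\big(\omega^t-\alpha(f_{\omega^t}(x_t)-G_t)\phi_{\omega^t}(x_t)\big)$.
3. **Policy update.** Set $\pi_{k+1}=\hat\pi^t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

Output $\hat\pi=\mathrm{Select}(\{\pi_1,\dots,\pi_K\},T)$. The total is $2KT$ episodes.

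The critic is trained on the states visited by its own greedy policy. This device comes from imitation learning [13].

**Algorithm 2: SWOPS with NPG updates.** Let $K=M^2$ for an integer $M\ge1$. Draw one initialization and use the linearized network, with features $\phi=\phi_0$. For $k=0,\dots,2K-1$:

1. Set $g_k=r-\lambda r^2$ if $k<K$, and $g_k=2\lambda r$ otherwise.
2. **Q-value update.** Set $\omega^0=0$. For $t=0,\dots,T-1$, draw $(s_t,a_t)\sim\rho$ and a return $G_t$ of $\pi_k$ at $(s_t,a_t)$ for $g_k$, and set
$$\omega^{t+1}=\omega^t+\big(G_t-\phi(x_t)^\top\omega^t\big)\phi(x_t).$$
Put $\hat Q_k=T^{-1}\sum_{t<T}\phi^\top\omega^t$.
3. **Policy update.** Set $\pi_{k+1}\propto\pi_k\exp(\eta\hat Q_k)$.

Output $\hat\pi=\mathrm{Select}(\{\pi_{K+jM}:0\le j\le M\},MT)$. The total is at most $4KT$ episodes.

Step 3 is the Q-NPG update of [14]. The second half of the run is risk-neutral, and the sweep takes place in the accumulated reward:
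$$\sum_{k<K+jM}g_k=K\,\tilde r_{j/M}.\tag{3}$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1** (Action-value class). For every stationary $\pi$ and every $y\in[0,1]$, the function $\tilde Q_{\pi,y}$ belongs to
$$\mathcal F_\Upsilon=\Big\{x\mapsto\mathbb E_{w\sim\mathcal N(0,I_d/d)}\big[\mathbb 1\{w^\top x>0\}\,x^\top\iota(w)\big]:\ \sup_w\|\iota(w)\|_2\le\Upsilon\Big\}.$$

This is the assumption of [1], with the dependence on $y$ made explicit. Their offset $f_0$ vanishes for a centered network, and their bound $\|\iota\|_\infty\le\Upsilon/\sqrt d$ implies ours. Taking $\iota$ constant shows that $\mathcal F_\Upsilon$ contains every linear function $\vartheta^\top x$ with $\|\vartheta\|_2\le\Upsilon/2$.

**Assumption 2** (Coverage of one optimal policy). $\|d\nu^*/d\nu_0\|_{\nu_0}\le c_0$.

Following [15], STOPS bounds coefficients of this kind at every iterate. We need the bound only at the initial policy. Theorem 2 uses a stronger condition, which implies Assumption 2 with $c_0=c_1$.

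**Assumption 3** (Uniform coverage). $\nu_\pi\le c_1^2\,\nu_0$ for every stationary $\pi$.

### 4.2 Major Results

**Theorem 1** (Global convergence at rate $\tilde O(K^{-2})$). *Let Assumptions 1 and 2 hold. Suppose that $K\ge2$, $L:=\lceil2H\log K\rceil\le K$, $m\ge d$ and $T\ge4\Upsilon^2/(HB)^2$. Then Algorithm 1 satisfies*
$$\mathbb E[J^*-J_\lambda(\hat\pi)]\le\frac{4\lambda L^2+2B}{K^2}+3c_0H\sqrt{AL}\;\varepsilon_Q+5B\sqrt{\frac{\log(4K)}T},$$
*where*
$$\varepsilon_Q=2\sqrt{\Upsilon HB}\;T^{-1/4}+C\Upsilon^{4/3}(d/m)^{1/6}.$$
*With exact action values and exact selection, the first term alone bounds the gap in every MDP.*

**Theorem 2** (Sample complexity). *Let Assumptions 1 and 3 hold, and set $\eta=\sqrt{\log A}/(2c_1HB\sqrt{AK})$. Then Algorithm 2 satisfies*
$$\mathbb E[J^*-J_\lambda(\hat\pi)]\le Cc_1\sqrt A\left(HB\sqrt{\frac{\log A}K}+\frac{\Upsilon+B}{\sqrt T}+\frac{\Upsilon}{m^{1/4}}\right).$$
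*In particular, fix $A,\gamma,c_1$ and let $\Upsilon\ge B$. For a wide enough network, $O(B^2\Upsilon^2\epsilon^{-4})$ episodes give an expected gap of at most $\epsilon\in(0,1]$.*

An *evaluation-based method* knows everything about the MDP except $\mathcal P$. It adaptively submits $K$ stationary policies. For each, it receives the exact values $\tilde Q_{\pi,y}(s,a)$ for all $y,s,a$. It then outputs any stationary policy. The iteration (2) and the exact version of Algorithm 1 are methods of this kind.

**Theorem 3** (Iteration lower bound). *Let $\lambda>0$ and $K\ge1$. For every deterministic evaluation-based method, there is an MDP with $A=2$ and $d=4$, satisfying Assumptions 1–3 with $\Upsilon=4HB$ and $c_0=c_1=2$, on which*
$$J^*-J_\lambda(\hat\pi)\ge c\,\gamma^4\lambda\min\{1,\lambda\}^2\,K^{-2}.$$
*For randomized methods, the expected gap obeys the same bound with $K\log(2K)$ in place of $K$.*

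**Theorem 4** (Sample lower bound). *Let $R:=\Upsilon/(6HB)\ge1$ and $N\ge R^2$. Consider any method that observes $N$ episodes from $\mu_0$, of any length and with adaptively chosen actions. There is an MDP with $A=2$, satisfying Assumptions 1–3 with radius $\Upsilon$ and $c_0=c_1=2$, on which*
$$\mathbb E[J^*-J_\lambda(\hat\pi)]\ge\frac{\gamma}{160}\sqrt{\frac{B\Upsilon}H}\;N^{-1/4}.$$

Thus Theorem 1 is optimal in $K$ up to logarithms. Theorem 2 is optimal jointly in $\epsilon$, $\lambda$ and $\Upsilon\ge6HB$ among bounds that do not depend on $d$.

## 5 Theoretical Analysis Details

### 5.1 Overview

Theorem 1 combines a critic bound (Lemma 2), a one-step improvement bound (Lemma 3) and an analysis of the moving variable $y_k$ (Lemma 4). Theorem 2 combines a bias bound for the critic (Lemma 5) with a last-iterate inequality for NPG (Lemma 6). The lower bounds follow, and the proof of Lemma 2 comes last.

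Both upper bounds use the performance difference identity [16]. For stationary $\pi,\pi'$ and any bounded reward,
$$V_{\pi'}(s)-V_\pi(s)=H\,\mathbb E_{s'\sim\nu_{\pi',s}}\big\langle Q_\pi(s',\cdot),\,\pi'(\cdot|s')-\pi(\cdot|s')\big\rangle.\tag{4}$$
They also share the following lemma.

**Lemma 1** (Selection Error). *If $\hat\pi=\mathrm{Select}(\Pi,n)$, then*
$$\mathbb E\Big[\max_{\pi\in\Pi}J_\lambda(\pi)-J_\lambda(\hat\pi)\Big]\le5B\sqrt{\log(4|\Pi|)/n}.$$

*Proof.* Let $W$ be the largest absolute error among the $2|\Pi|$ empirical means of $r$ and $r^2$. Hoeffding's lemma gives $\mathbb EW\le\sqrt{\log(4|\Pi|)/(2n)}$. Each empirical objective has error at most $(1+3\lambda)W\le3BW$. The selected policy therefore loses at most $6BW$. ∎

### 5.2 Proof of Theorem 1

**Lemma 2** (Policy Evaluation Error). *Under the conditions of Theorem 1, each iteration $k$ of Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\big[(f_{\omega^t}(x_t)-\tilde Q_{\pi_k,y_k}(s_t,a_t))^2\big]\le\varepsilon_Q^2.$$

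The proof is in Section 5.6. The next lemma shows that the law of $x_t$ is the one needed to control a greedy step.

**Lemma 3** (One-step Improvement). *Let $\pi$ be stationary, let $Q=\tilde Q_{\pi,y}$, and let $\pi'$ be greedy for a bounded function $f$. There is a function $u\ge0$ such that, for every $s$,*
$$\tilde V_{\pi',y}(s)\ge\max_aQ(s,a)-u(s),\qquad u(s)^2\le2AH^2\,\mathbb E_{s'\sim\nu_{\pi',s},\,a\sim\pi_0}\big[(f-Q)^2(s',a)\big].$$

*Proof.* Define
$$g(s)=\max_aQ(s,a)-\tilde V_{\pi,y}(s),\qquad e(s)=\max_aQ(s,a)-Q(s,\pi'(s)),\qquad u(s)=H\,\mathbb E_{\nu_{\pi',s}}[e].$$
We have $g\ge0$, and the measure $H\nu_{\pi',s}$ gives mass at least one to $s$. So (4) yields
$$\tilde V_{\pi',y}(s)-\tilde V_{\pi,y}(s)=H\,\mathbb E_{\nu_{\pi',s}}[g-e]\ge g(s)-u(s),$$
which is the first claim.

If $e(s)>0$, a maximizer $a^*$ of $Q(s,\cdot)$ differs from $\pi'(s)$, and
$$e(s)\le|f-Q|(s,a^*)+|f-Q|(s,\pi'(s)).$$
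Hence $e(s)^2\le2\sum_a(f-Q)^2(s,a)$. Jensen's inequality gives the second claim. ∎

The augmented reward changes by order $1/K$ at each step, which suggests a tracking error of the same order. The error is in fact of second order near $y^*$, because the square root of the global gap is Lipschitz in $y$.

**Lemma 4** (Tracking Error). *Let $y_k=k/K$ for $0\le k\le K$. Suppose that stationary policies $\pi_k$ and functions $u_k\ge0$ satisfy*
$$\tilde V_{\pi_{k+1},y_k}\ge\max_a\tilde Q_{\pi_k,y_k}(\cdot,a)-u_k\qquad(0\le k<K).$$
*Let $1\le L\le K$ and $\ell=\min\{\lfloor Ky^*\rfloor,K-L\}$. Then*
$$J^*-J_\lambda(\pi_{\ell+L})\le\frac{4\lambda L^2}{K^2}+2B\gamma^L+2\,\mathbb E_{\nu^*}\Big[\max_{\ell\le k<\ell+L}u_k\Big].$$

*Proof.* For any policy $h$, stationary or not, (1) gives
$$\Gamma(h,y):=\sqrt{J^*-J^y_\lambda(h)}=\Big\|\Big(\sqrt{J^*-J_\lambda(h)},\ \sqrt\lambda\,(y-y_h)\Big)\Big\|_2.$$
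This uses the optimality of $J^*$ among history-dependent policies. It follows that $\Gamma(h,\cdot)$ is $\sqrt\lambda$-Lipschitz.

For $0\le j\le L$, let $h_j$ follow $\pi^*$ for the first $L-j$ steps and $\pi_{\ell+j}$ afterwards. Put $\Gamma_j=\Gamma(h_j,y_{\ell+j})$. The policy $h_0$ agrees with $\pi^*$ for $L$ steps, and $|y_\ell-y^*|\le L/K$. Therefore
$$\Gamma_0^2=\lambda(y_\ell-y^*)^2+J_\lambda^{y_\ell}(\pi^*)-J_\lambda^{y_\ell}(h_0)\le\lambda L^2/K^2+B\gamma^L.\tag{5}$$

Fix $j<L$, and put $k=\ell+j$ and $t=L-j-1$. Both $h_j$ and $h_{j+1}$ follow $\pi^*$ before time $t$. Let $\mu_t^*$ be the common law of the state $s$ at that time. For the reward $\tilde r_{y_k}$, the continuation value of $h_{j+1}$ is $\tilde V_{\pi_{k+1},y_k}(s)$, and that of $h_j$ is at most $\max_a\tilde Q_{\pi_k,y_k}(s,a)$. Hence
$$J^{y_k}_\lambda(h_{j+1})\ge J^{y_k}_\lambda(h_j)-\epsilon_j,\qquad\epsilon_j:=(1-\gamma)\gamma^t\,\mathbb E_{\mu_t^*}[u_k].$$
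Moving from $y_k$ to $y_{k+1}$ then gives
$$\Gamma_{j+1}\le\sqrt{\Gamma_j^2+\epsilon_j}+\sqrt\lambda/K.$$

For nonnegative $p,q,\epsilon$ we have $\sqrt{(p+q)^2+\epsilon}\le\sqrt{p^2+\epsilon}+q$. By induction,
$$\Gamma_L\le\Big(\Gamma_0^2+\sum_{j<L}\epsilon_j\Big)^{1/2}+\frac{L\sqrt\lambda}K.\tag{6}$$
Since $\nu^*=(1-\gamma)\sum_t\gamma^t\mu^*_t$, the sum of the $\epsilon_j$ is at most $\mathbb E_{\nu^*}[\max_{\ell\le k<\ell+L}u_k]$. Also $h_L=\pi_{\ell+L}$, so $J^*-J_\lambda(\pi_{\ell+L})\le\Gamma_L^2$. Square (6), use $(p+q)^2\le2p^2+2q^2$, and insert (5). ∎

*Proof of Theorem 1.* Let $u_k$ be the function given by Lemma 3 for the update from $\pi_k$ to $\pi_{k+1}$. Average its bound over $s\sim\nu_0$ and over the random index in Step 3. Lemma 2 then gives
$$\mathbb E\|u_k\|_{\nu_0}^2\le2AH^2\varepsilon_Q^2.$$
The index $\ell$ is deterministic. By Assumption 2 and the Cauchy–Schwarz inequality,
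$$\mathbb E\,\mathbb E_{\nu^*}\Big[\max_{\ell\le k<\ell+L}u_k\Big]\le c_0\Big(\sum_{\ell\le k<\ell+L}\mathbb E\|u_k\|^2_{\nu_0}\Big)^{1/2}\le c_0H\sqrt{2AL}\,\varepsilon_Q.$$
Moreover $\gamma^L\le e^{-L/H}\le K^{-2}$. Lemmas 4 and 1 give the stated bound. With exact action values, $u_k=0$ and no assumption is used. ∎

### 5.3 Proof of Theorem 2

Let $Q_k$ be the action-value function of $\pi_k$ for the reward $g_k$. Since $g_k$ is either $\tilde r_0$ or $\tilde r_1-\tilde r_0$, we have $Q_k\in\mathcal F_{2\Upsilon}$ and $|G_t|\le2HB$. Write $\mathbb E_k$ for expectation given the initialization and all iterations before $k$.

A single critic $\hat Q_k$ may be inaccurate. We need only a bounded second moment and a small bias. The energy inequality below is classical for least mean squares [17].

**Lemma 5** (Critic Bias and Second Moment). *There is a random variable $\beta$, depending only on the initialization, with $\mathbb E\beta\le2\Upsilon(T^{-1/2}+m^{-1/4})$ and such that, for all $k$,*
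$$\mathbb E_k\|\hat Q_k\|_\rho^2\le4H^2B^2,\qquad\|\mathbb E_k\hat Q_k-Q_k\|_\rho\le\beta.$$

*Proof.* Put $f_t=\phi^\top\omega^t$. Since $\|\phi\|_2\le1$,
$$\|\omega^{t+1}\|_2^2-\|\omega^t\|_2^2\le2f_t(x_t)\big(G_t-f_t(x_t)\big)+\big(G_t-f_t(x_t)\big)^2=G_t^2-f_t(x_t)^2.$$
Summing over $t$ gives $\sum_{t<T}\mathbb E_k\|f_t\|_\rho^2\le4TH^2B^2$. Convexity proves the first claim.

Let $\mathcal K_m$ be the integral operator on $L^2(\rho)$ with kernel $\phi(x)^\top\phi(x')$, and let $\mathcal K=\mathbb E\mathcal K_m$. Then $0\preceq\mathcal K_m\preceq I$. The kernel is an average of $m$ independent terms bounded by one, so $\mathbb E\|\mathcal K_m-\mathcal K\|_{\rm HS}^2\le1/m$.

The update gives $Q_k-\mathbb E_kf_{t+1}=(I-\mathcal K_m)(Q_k-\mathbb E_kf_t)$. Thus
$$Q_k-\mathbb E_k\hat Q_k=WQ_k,\qquad W=\frac1T\sum_{t<T}(I-\mathcal K_m)^t.$$
We have $\|W\|\le1$, and telescoping gives $\|W\mathcal K_m\|\le1/T$.

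Let $S$ be the linear map in the definition of $\mathcal F_\Upsilon$, from $L^2(\mathcal N(0,I_d/d);\mathbb R^d)$ to $L^2(\rho)$. Then $SS^*=\mathcal K$, and $Q_k=S\iota$ with $\|\iota\|_{L^2}\le2\Upsilon$. Consequently
$$\|WQ_k\|_\rho^2\le4\Upsilon^2\|W\mathcal KW\|\le4\Upsilon^2\big(T^{-1}+\|\mathcal K-\mathcal K_m\|\big)=:\beta^2.$$
Jensen's inequality gives the bound on $\mathbb E\beta$. ∎

Put $e_k=\hat Q_k-Q_k$ and
$$Z_n(s)=\max_a\Big|\sum_{k<n}e_k(s,a)\Big|+\Big|\sum_{k<n}\langle e_k(s,\cdot),\pi_k(\cdot|s)\rangle\Big|.$$

The next lemma says that the current policy is nearly optimal for the accumulated reward. It is a noisy, discrete counterpart of the central path property of NPG [18]. Its proof uses the nonnegativity of the regret of exponential weights [19].

**Lemma 6** (Last-iterate Inequality). *For $1\le n\le2K$ and $\bar g=\sum_{k<n}g_k$,*
$$\mathbb E_{\sigma_{\pi^*}}[\bar g]-\mathbb E_{\sigma_{\pi_n}}[\bar g]\le\frac{\log A}\eta+\frac\eta2\sum_{k<n}\mathbb E_{\nu^*}\|\hat Q_k(s,\cdot)\|_\infty^2+\mathbb E_{\nu^*}[Z_n]+\mathbb E_{\nu_{\pi_n}}[Z_n].$$

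*Proof.* Apply (4) with reward $g_k$ to the pairs $(\pi_k,\pi^*)$ and $(\pi_k,\pi_n)$, and subtract. The left side of the claim equals
$$\mathbb E_{\nu^*}\sum_{k<n}\langle Q_k,\pi^*-\pi_k\rangle-\mathbb E_{\nu_{\pi_n}}\sum_{k<n}\langle Q_k,\pi_n-\pi_k\rangle.\tag{7}$$

Fix a state. Let $F_k=\sum_{j<k}\hat Q_j$ and
$$\Psi_k=\eta^{-1}\log\Big(A^{-1}\sum_ae^{\eta F_k(a)}\Big)=\max_p\big\{\langle F_k,p\rangle-\eta^{-1}\mathrm{KL}(p\,\|\,\pi_0)\big\}.$$
The maximum over distributions $p$ is attained at $\pi_k$. Therefore
$$\langle F_n,\pi^*\rangle-\eta^{-1}\log A\le\Psi_n\le\langle F_n,\pi_n\rangle.$$
Also $\Psi_0=0$ and $\Psi_{k+1}-\Psi_k=\eta^{-1}\log\mathbb E_{\pi_k}[e^{\eta\hat Q_k}]$. Jensen's inequality and Hoeffding's lemma give
$$0\le\Psi_{k+1}-\Psi_k-\langle\hat Q_k,\pi_k\rangle\le\tfrac\eta2\|\hat Q_k\|_\infty^2.$$
Summing over $k$, we obtain
$$\sum_{k<n}\langle\hat Q_k,\pi^*-\pi_k\rangle\le\frac{\log A}\eta+\frac\eta2\sum_{k<n}\|\hat Q_k\|^2_\infty,\qquad\sum_{k<n}\langle\hat Q_k,\pi_n-\pi_k\rangle\ge0.$$
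Replacing $\hat Q_k$ by $Q_k$ changes each left side by at most $Z_n$. Substitute into (7). ∎

*Proof of Theorem 2.* Choose $y=j/M$ with $|y-y^*|\le1/(2M)$, and put $n=K+jM\le2K$.

Split $e_k$ into the bias $\mathbb E_k\hat Q_k-Q_k$ and the noise $\chi_k=\hat Q_k-\mathbb E_k\hat Q_k$. Both $\chi_k$ and $\langle\chi_k,\pi_k\rangle$ are martingale differences, so their second moments add. Every function $h(s,a)$ satisfies $\|\max_a|h|\|_{\nu_0}\le\sqrt A\|h\|_\rho$. Lemma 5 therefore gives
$$\mathbb E\|Z_n\|_{\nu_0}\le2\sqrt A\,\big(n\,\mathbb E\beta+2HB\sqrt n\big).$$

By Assumption 3, $\mathbb E_{\nu_\pi}[Z_n]\le c_1\|Z_n\|_{\nu_0}$ for all stationary $\pi$ simultaneously, including the random policy $\pi_n$. The same assumption gives
$$\mathbb E\,\mathbb E_{\nu^*}\|\hat Q_k\|_\infty^2\le4c_1^2AH^2B^2.$$
Insert these bounds and the value of $\eta$ into Lemma 6. Using (3) and dividing by $K$,
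$$\mathbb E\big[J^y_\lambda(\pi^*)-J^y_\lambda(\pi_n)\big]\le Cc_1\sqrt A\Big(HB\sqrt{\log A/K}+\mathbb E\beta\Big).$$
By (1), $J^y_\lambda(\pi^*)\ge J^*-\lambda/(4K)$ and $J^y_\lambda(\pi_n)\le J_\lambda(\pi_n)$. By Lemma 1, selection costs at most $5B\sqrt{\log(4M+4)/(MT)}\le8B/\sqrt T$. Adding these terms proves the bound.

For the last statement, take $K$ of order $B^2\epsilon^{-2}$, $T$ of order $\Upsilon^2\epsilon^{-2}$ and $m$ of order $\Upsilon^4\epsilon^{-4}$. ∎

### 5.4 Proof of Theorem 3

We build an MDP in which many values of $y$ are tied for the optimum. We then break the tie by a perturbation that the method cannot see.

**Construction.** For an integer $M\ge1$, let $n=4M$ and $\Delta=\min\{1,\lambda\}/16$. For $1\le i\le n$, put
$$\tau_i=\frac{i-1/2}n,\qquad q_i=\frac\Delta\lambda+2\gamma^2\Delta^2\tau_i\le\frac9{128}.$$
The initial state $o$ and the states $1,\dots,n$ have reward $1/2$. There are also three absorbing states $\bot_0,\bot_{1/2},\bot_1$, whose subscripts are their rewards.

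From $o$, both actions lead to $i$ with probability $p_i$. From $i$, action $a\in\{0,1\}$ leads to $\bot_0,\bot_{1/2},\bot_1$ with respective probabilities
$$\tfrac14+a(2q_i-\Delta),\qquad\tfrac12-4aq_i,\qquad\tfrac14+a(2q_i+\Delta).$$
Only $p$ is unknown. For $\xi\in[-1,1]^M$ and $1\le l\le M$, we set
$$(p_{4l-3},p_{4l-2},p_{4l-1},p_{4l})=\tfrac1n\,(1+\xi_l,\ 1-\xi_l,\ 1-\xi_l,\ 1+\xi_l).$$

The absorption probabilities lie in $[3/16,1/2]$, and the occupancy of the other states does not depend on the policy. So Assumption 3 holds with $c_1=2$.

Embed $o$ and the absorbing states as the four basis vectors of $\mathbb R^4$, regardless of the action, and put
$$x(i,a)=(1-\gamma)\,x(\bot_{1/2})+\gamma\sum_\bot\mathcal P(\bot|i,a)\,x(\bot).$$
Every $\tilde Q_{\pi,y}$ is then linear in $x$, with four coefficients bounded by $HB$. So Assumption 1 holds with $\Upsilon=4HB$.

Write $z_i=\pi(1|i)$. The answer to a query depends on $\xi$ only through the two affine functionals $\sum_ip_iz_i$ and $\sum_ip_iz_i\tau_i$. Under $\sigma_\pi$, the first two moments of $r-1/2$ are $\gamma^2\Delta\sum_ip_iz_i$ and $\gamma^2(1/8+\sum_ip_iz_iq_i)$. Hence
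$$J_\lambda(\pi)=J_0+\Lambda\Big[\Big(\sum_ip_iz_i\Big)^2-2\sum_ip_iz_i\tau_i\Big],\tag{8}$$
where $J_0=1/2-\lambda\gamma^2/8$ and $\Lambda=\lambda\gamma^4\Delta^2$.

**Lemma 7** (Optimal Value). *With $\kappa=\Lambda/(8M^2)$, we have $J^*=J_0+\kappa\max\{0,\xi_1,\dots,\xi_M\}$.*

*Proof.* Apply $w^2=\max_u(2uw-u^2)$ to the square in (8) and maximize over $z$. This gives
$$\frac{J^*-J_0}\Lambda=\max_{u\in\mathbb R}\Big[2\sum_ip_i(u-\tau_i)_+-u^2\Big].$$
Since $\sum_{i\le j}\tau_i=j^2/(2n)$, the bracket equals
$$-\min_{0\le j\le n}(u-j/n)^2+\frac2n\sum_l\xi_l\psi_l(u),$$
where
$$\psi_l(u)=(u-\tau_{4l-3})_+-(u-\tau_{4l-2})_+-(u-\tau_{4l-1})_++(u-\tau_{4l})_+.$$
The $\psi_l$ are nonnegative trapezoids with disjoint supports, and they vanish at $u=0$. Each attains its maximum $1/n$ at $u=(4l-2)/n$. The claim follows from $2/n^2=1/(8M^2)$. ∎

*Proof of Theorem 3.* Count the output as an extra query. The transcript then consists of $2K+2$ adaptively chosen linear measurements of $\xi$, and by (8) it determines $J_\lambda(\hat\pi)$.

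*Deterministic methods.* Take $M=2K+3$ and run the method on $\xi=0$. Some nonzero vector is annihilated by all its measurements. Rescale this vector to obtain $\xi$ with $\|\xi\|_\infty=\max_l\xi_l=1$. On this instance the transcript is unchanged. So $J_\lambda(\hat\pi)$ has the same value as for $\xi=0$, which is at most $J_0$. By Lemma 7 the gap is at least $\kappa=\Lambda/(8(2K+3)^2)$.

*Randomized methods.* We adapt an argument from adaptive sensing [20]. Extend the measurements and formula (8) to all $\xi\in\mathbb R^M$, and let the method act arbitrarily on impossible transcripts.

Let $\zeta\sim\mathcal N(0,\varsigma^2I_M)$ with $\varsigma^{-2}=128\log(16M)$. A union bound gives $\Pr(\|\zeta\|_\infty>1/8)\le1/8$. Let $P_0$ and $P_l$ be the laws of the transcript, including the random seed, when $\xi=\zeta$ and $\xi=\zeta+\mathbf e_l/2$ respectively.

By Gram–Schmidt, and adding measurements if necessary, we may assume that the measurement vectors $w_1,\dots,w_{2K+2}$ are orthonormal. Given the past, the $j$-th answer is Gaussian with variance $\varsigma^2$. Its mean is $0$ under $P_0$ and $w_j^\top\mathbf e_l/2$ under $P_l$. The chain rule gives
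$$\sum_l\mathrm{KL}(P_0\|P_l)=\frac1{8\varsigma^2}\,\mathbb E_0\sum_{j,l}(w_j^\top\mathbf e_l)^2=16(2K+2)\log(16M).$$
Take $M=\lceil CK\log(2K)\rceil$ with $C$ large. Then some $l$ has $\mathrm{KL}(P_0\|P_l)\le1/8$, so the total variation distance is at most $1/4$.

By Lemma 7, the event $\{J_\lambda(\hat\pi)\le J_0+\kappa/8\}$ has probability at least $7/8$ under $P_0$, and hence at least $5/8$ under $P_l$. In the latter experiment it occurs together with $\|\zeta\|_\infty\le1/8$ with probability at least $1/2$. In that case $\xi\in[-1,1]^M$ and $\xi_l\ge3/8$, so the gap is at least $\kappa/4$. Thus some fixed $\xi\in[-1,1]^M$ has expected gap at least $\kappa/8$. ∎

### 5.5 Proof of Theorem 4

We use Assouad's method. Put
$$\delta=\tfrac1{16}(R^2/N)^{1/4}\le\tfrac1{16},\qquad D=\lfloor R^2/\delta^2\rfloor\ge R^2/(2\delta^2).$$
The initial state is uniform on $\{1,\dots,D\}$, and these states have reward one. Let $\xi\in\{\pm1\}^D$ be unknown. At state $i$, action $a\in\{\pm1\}$ leads with probability $7/8+\delta a\xi_i$ to an absorbing state of reward one. Otherwise it leads to an absorbing state of reward zero. Every policy satisfies $\nu_\pi\le\frac32\nu_0$.

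Set $x(i,a)=(\mathbf e_0+a\mathbf e_i)/2$, and embed the absorbing states as two further basis vectors. Let $k_y=1-\lambda+2\lambda y\in[-B,B]$. The absorbing states have action values $Hk_y$ and $0$, and
$$\tilde Q_{\pi,y}(i,a)=k_y\big(1+\gamma H(7/8+\delta a\xi_i)\big).$$
So $\tilde Q_{\pi,y}$ is linear in $x$. Its coefficient vector has squared norm at most
$$H^2B^2(5+4D\delta^2)\le9R^2H^2B^2=\Upsilon^2/4,$$
and Assumption 1 holds.

Only the first transition of an episode carries information, and it starts from $i$ with probability $1/D$. The divergence between the Bernoulli laws with means $7/8\pm\delta$ is at most $70\delta^2$. Thus two instances that differ only in $\xi_i$ give data laws with divergence at most $70N\delta^2/D\le1/2$. Their total variation distance is at most $1/2$. For uniformly random $\xi$, the output therefore plays $-\xi_i$ at state $i$ with expected probability at least $1/4$.

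Rewards are binary, so $J_\lambda(\pi)=y_\pi-\lambda y_\pi(1-y_\pi)$. All policies have $y_\pi\ge13/16$, and on that range this function has slope at least $B/2$. Playing $-\xi_i$ instead of $\xi_i$ lowers $y_\pi$ by $2\gamma\delta/D$. For some $\xi$, the expected gap is therefore at least
$$\frac{\gamma B\delta}4=\frac\gamma{64}\sqrt{\frac{B\Upsilon}{6H}}\,N^{-1/4}\ge\frac\gamma{160}\sqrt{\frac{B\Upsilon}H}\,N^{-1/4}.\qquad∎$$

### 5.6 Proof of Lemma 2

We linearize the network, as in [1, 15]. Our sampling distribution depends on the initialization, so the estimates must hold uniformly in $x$.

We use the following consequence of [21, Theorems 2.6.7 and 2.14.1]. If functions bounded by $F$ form a class of VC-subgraph dimension $V$, their empirical means over $m$ independent samples satisfy
$$\mathbb E\sup_g|\hat{\mathbb E}g-\mathbb Eg|^2\le CVF^2/m.\tag{9}$$

Condition on $\pi_k$, and let $\iota$ represent $Q=\tilde Q_{\pi_k,y_k}$. The fresh initialization is independent of $\iota$. Define $\omega^*\in\mathcal D$ by $\omega^*_v=b_v\iota(\theta_v)/\sqrt m$.

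**Lemma 8** (Uniform Linearization Error). *Let*
$$\Xi=\sup_{x,\ \omega\in\mathcal D}\big|\phi_\omega(x)^\top(\omega-\omega^*)-(f_\omega(x)-Q(x))\big|.$$
*If $m\ge d$, then $\mathbb E\,\Xi^2\le C\Upsilon^{8/3}(d/m)^{1/3}$.*

*Proof.* The quantity $\phi_0(x)^\top\omega^*$ is the empirical mean of $w\mapsto\mathbb 1\{w^\top x>0\}x^\top\iota(w)$, whose expectation is $Q(x)$. The subgraphs of these functions are fixed Boolean combinations of half-spaces in $(w,\iota(w),t)\in\mathbb R^{2d+1}$. So $V\le Cd$, and (9) gives
$$\mathbb E\,\Xi_0^2\le C\Upsilon^2d/m,\qquad\Xi_0:=\sup_x|\phi_0(x)^\top\omega^*-Q(x)|.$$

Call neuron $v$ *flipped* at $(x,\omega)$ if its indicators in $\phi_\omega(x)$ and $\phi_0(x)$ differ. Let $\varrho$ be the supremum over $x$ and $\omega\in\mathcal D$ of the fraction of flipped neurons. A flipped neuron has $x\neq0$ and
$$|\theta_v^\top x|\le\|\omega_v\|_2\|x\|_2.$$
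For any $u>0$, at most $\Upsilon^2/u^2$ neurons have $\|\omega_v\|_2>u$. Every other flipped neuron has $\theta_v$ in the slab $\{w:|w^\top x|\le u\|x\|_2\}$, whose Gaussian measure is at most $u\sqrt d$. Applying (9) to slabs,
$$\mathbb E\varrho\le\frac{\Upsilon^2}{mu^2}+u\sqrt d+C\sqrt{d/m}\le C(\Upsilon^2d/m)^{1/3},$$
where we chose $u^3=\Upsilon^2/(m\sqrt d)$.

By the Cauchy–Schwarz inequality,
$$|f_\omega-\phi_\omega^\top\omega|=|(\phi_\omega-\phi_0)^\top\theta|\le\frac1{\sqrt m}\sum_{v\text{ flipped}}\|\omega_v\|_2\le\Upsilon\sqrt\varrho.$$
Likewise $|(\phi_\omega-\phi_0)^\top\omega^*|\le\Upsilon\sqrt\varrho$. Hence $\Xi\le2\Upsilon\sqrt\varrho+\Xi_0$, which proves the lemma. ∎

*Proof of Lemma 2.* Put $d_t=f_{\omega^t}(x_t)-Q(x_t)$. Given the past and $(s_t,a_t)$, the return $G_t$ has mean $Q(x_t)$ and variance at most $H^2B^2$. By the definition of $\Xi$,
$$2d_t\,\phi_{\omega^t}(x_t)^\top(\omega^t-\omega^*)\ge2d_t^2-2|d_t|\,\Xi\ge d_t^2-\Xi^2.$$
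The projection is nonexpansive, so
$$\mathbb E\|\omega^{t+1}-\omega^*\|_2^2\le\mathbb E\|\omega^t-\omega^*\|_2^2-\alpha\,\mathbb E[d_t^2-\Xi^2]+\alpha^2\big(\mathbb Ed_t^2+H^2B^2\big).$$
The condition on $T$ gives $\alpha\le1/2$. Telescoping yields
$$\frac1T\sum_{t<T}\mathbb Ed_t^2\le\frac{2\Upsilon^2}{\alpha T}+2\alpha H^2B^2+2\,\mathbb E\,\Xi^2=\frac{4\Upsilon HB}{\sqrt T}+2\,\mathbb E\,\Xi^2.$$
By Lemma 8 this is at most $\varepsilon_Q^2$. ∎

## 6 Conclusion

Sweeping the auxiliary variable gives global convergence for the mean-volatility objective with no assumption on the iterates and no error floor. The optimal rates are $K^{-2}$ in policy evaluations, up to logarithms, and $N^{-1/4}$ in episodes when the dimension is unrestricted.

We attain these rates with two different algorithms, both of which use Monte Carlo returns where STOPS uses temporal differences. The second needs uniform coverage and a linearized network. We do not know whether $O(\epsilon^{-4})$ episodes suffice under Assumptions 1 and 2 alone, and we do not claim optimal dependence on $H$ or $A$.
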